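\documentclass[10pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[margin=2cm]{geometry}

\title{The optimal decay rate under the multiplier condition for a class of anisotropic port-Hamiltonian systems, and the stability limits of their Mixed-FEM approximation.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\eig}{eig}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}
\maketitle

\begin{abstract}
Mora and Morris bounded the decay rate of a class of boundary-damped port-Hamiltonian systems on $[0,1]$ whose parameters satisfy $x\theta'/\theta<1-\delta$. Under a further matrix inequality, they transferred the bound to a mixed finite element model. We determine how far these results can be improved. Under the first condition alone, we find a larger explicit number such that every rate below it holds for the system and, uniformly in the mesh size, for the model. This number is the infimum of the true rates for every choice of $\delta$, coupling, damping and parameter values at the damper. We then consider parameters that are continuous on $[0,1]$, $C^1$ on $(0,1]$, and satisfy $|x\theta'/\theta|\le\beta$. The model is uniformly exponentially stable for all of them if and only if $\beta<1$. If the stiffnesses share one spatial profile and the densities another, the threshold for the system itself is $\beta<\pi/2$, and the model reaches it when nodal values of the parameters are replaced by geometric cell averages. Between the two thresholds, the Riccati solutions of the original model are generically unbounded.
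\end{abstract}

\section{Introduction.}

Controllers for distributed-parameter systems are computed from finite-dimensional models, and the convergence theory of linear quadratic (LQ) designs asks that these models be stable, or stabilizable, uniformly in the mesh size \cite{Morris2020}. It is therefore useful to know which decay rate a model is guaranteed to have, and for which materials the guarantee holds.

For the boundary-damped wave equation, standard finite differences and finite elements have no uniform rate \cite{Banks1991}. Mixed finite elements \cite{Banks1991,DelRey2023} and the closely related order-reduction schemes \cite{LiuGuo2020} do have one. Uniform observability of such schemes is studied in \cite{CastroMicu2025,Propagation}. A string with variable stiffness $\theta$ is treated in \cite{Baruah} under the condition $\theta+x\theta'\geq\delta>0$, with experiments suggesting that conditions of this kind are not needed for a fixed smooth coefficient.

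Port-Hamiltonian systems with full dissipation at one end are exponentially stable if their parameters have bounded variation \cite{Schmid}; see \cite{CoxZuazua} for strings and \cite{Trostorff,Kuettler} for more general criteria. Rougher parameters can trap waves \cite{CastroZuazua,Fanelli}. A rate that is explicit in the physical data was obtained by Mora and Morris \cite{Mora2023} with the multiplier $m(x)=x$, under the condition $x\theta'/\theta<1-\delta$ on each parameter. In \cite{Mora2025} they obtained a bound of the same form for a mixed finite element model (MFEM), assuming a matrix inequality on the nodal values of the parameters. Those papers do not decide whether the rate or the conditions are optimal, and we know of no later work that does.

To decide this we use two tools other than multipliers. The first is a family of matrix discs, in the sense of Siegel \cite{Siegel}, that contain the impedance of the system at complex frequencies. Invariant discs for scalar Riccati equations are used in \cite{Finster}. The second is the construction of resonant coefficients of sign type from the Pr\"ufer angle. It comes from the theory of embedded eigenvalues of Schr\"odinger operators, where the constant $\pi/2$ was found by Atkinson and Everitt \cite{Atkinson} and its discrete counterpart $1$ by Liu \cite{Liu}. Placing such oscillations closer and closer to a point follows \cite{CastroZuazua}.

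In this work, we replace the multiplier bound by the optimal one, for the system and for the MFEM on all uniform meshes, without the matrix inequality (Theorems \ref{thm:rate} and \ref{thm:opt}). Optimality is meant in the worst case over the parameters, with the data at the damper fixed. Next, we observe that the matrix inequality forces the two-sided condition $|x\theta'/\theta|<1$. For parameters that are continuous on $[0,1]$ and $C^1$ on $(0,1]$, we prove that the constant $1$ is sharp for the MFEM (Theorem \ref{thm:nodal}). For parameters built from two scalar profiles, which include both examples of \cite{Mora2025}, the sharp constant for the system is $\pi/2$, and a cell-averaged MFEM attains it (Theorem \ref{thm:avg}). Finally, we show that LQ control with finitely many distributed inputs does not repair the loss of uniform stability.

\section{Anisotropic port-Hamiltonian systems and the multiplier bound.}

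We work on $[0,1]$; on an interval of length $\ell$ all rates are divided by $\ell$. Let $A\in\mathbb{R}^{n\times n}$ be invertible and let $K=K^\top>0$ be real. Let $\Theta=\diag(\Theta_q,\Theta_p)$, where $\Theta_q(x)$ and $\Theta_p(x)$ are positive diagonal $n\times n$ matrices. Their entries are the \emph{parameters}. In terms of the co-energy variables $e^q,e^p$ of \cite{Mora2025}, put $f=A^\top e^q$, $v=e^p$ and $e=(f,v)$. The uncontrolled system is
\begin{equation}\label{eq:pde}
H(x)\,\partial_te=P\,\partial_xe,\qquad v(0,t)=0,\qquad f(1,t)=-Kv(1,t),
\end{equation}
where
\[
P=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad H=\diag(H_q,H_p),\qquad H_q=(A^\top\Theta_qA)^{-1},\qquad H_p=\Theta_p^{-1}.
\]
Its energy is $\Ha=\frac12\|e\|^2=\frac12\int_0^1e^*He\,\d x$, and $\A=H^{-1}P\partial_x$ generates a contraction semigroup.

\begin{definition}
For $0<a<\infty$ and $0<b\le\infty$, let $\Pc(a,b)$ be the set of $\Theta$ whose parameters $\theta$ are positive and continuous on $[0,1]$, $C^1$ on $(0,1]$, and satisfy
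\[
-b\le x\theta'(x)/\theta(x)\le a,\qquad 0<x\le1.
\]
Let $\Pc_2(a,b)$ be the subset where $\Theta_q(x)=\ee^{u^q(x)}\Theta_q(0)$ and $\Theta_p(x)=\ee^{u^p(x)}\Theta_p(0)$ for two scalar functions $u^q,u^p$. For $n=1$ the two sets coincide.
\end{definition}

Assumption 1 of \cite{Mora2025} is the multiplier condition
\begin{equation}\label{eq:mult}
\theta-x\theta'>\delta\theta\quad\text{for every parameter }\theta,
\end{equation}
with $0<\delta<1$. It places $\Theta$ in $\Pc(1-\delta,\infty)$. The best energy decay rate given by \cite[Theorem 1]{Mora2025} is
\begin{equation}\label{eq:aM}
\alpha_M=\frac{\delta\epsilon\epsilon_0}{\epsilon+\epsilon_0},\qquad \epsilon=\min\{\epsilon_0,\epsilon_1\},\qquad
\epsilon_0=\frac{\min_x\min\eig\Theta(x)}{\|A^{-1}\|},\qquad \epsilon_1=\frac{2\min\eig K}{\max\eig\Psi},
\end{equation}
with $\Psi=KH_q(1)K+H_p(1)$. We will show that the optimal value is $2\delta s_*$, where
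\begin{equation}\label{eq:sstar}
s_*=\min\{s_p,s_q\},\qquad s_p=\min\eig\big(K\Theta_p(1)\big),\qquad s_q=\min\eig\big(K^{-1}A^\top\Theta_q(1)A\big).
\end{equation}
For $s>0$, we have $s<s_*$ exactly when $sH_p(1)<K<s^{-1}H_q(1)^{-1}$. Since $\frac12\epsilon_1\Psi\le K$, this holds for $s=\epsilon_1/2$. Hence $\alpha_M<\delta\epsilon_1<2\delta s_*$ in every case.

\section{Mixed-FEM numerical models.}

Let $h=1/N$, $x_j=jh$ and $\hat e_j=(e_{j-1}+e_j)/2$. Written cell by cell, the model \cite[(24)]{Mora2025} is
\begin{equation}\label{eq:mfem}
H_j\frac{\d\hat e_j}{\d t}=P\,\frac{e_j-e_{j-1}}h\quad(1\le j\le N),\qquad v_0=0,\qquad f_N=-Kv_N,
\end{equation}
where $H_j=\diag(H_{q,j},H_{p,j})$ is built from one value $\theta_j$ of each parameter.

\begin{definition}
The \emph{nodal model}, which is that of \cite{Mora2025}, uses $\theta_j=\theta(x_j)$. The \emph{averaged model} uses $\log\theta_j=h^{-1}\int_{x_{j-1}}^{x_j}\log\theta\,\d x$.
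\end{definition}

Because of the boundary conditions, the state $z=(\hat e_j)_{j=1}^N$ determines the nodal values. We identify $z$ with a piecewise constant function and write \eqref{eq:mfem} as $\dot z=\A_Nz$. The discrete energy is $\Ha_d=\frac12\|z\|^2=\frac h2\sum_j\hat e_j^*H_j\hat e_j$, and
\begin{equation}\label{eq:diss}
\Re\langle\A_Nz,z\rangle=-v_N^*Kv_N.
\end{equation}
A model is \emph{uniformly exponentially stable} if $\Ha_d(t)\le C\ee^{-\alpha t}\Ha_d(0)$ for all solutions, with $C$ and $\alpha>0$ independent of $N$. The Gearhart--Pr\"uss theorem \cite{Pruss}, applied to $\bigoplus_N\A_N$, gives the following criterion (compare \cite{LiuZheng}).
\begin{itemize}
\item[(GP)] Let $\sigma\geq0$. Then $\|\ee^{t\A_N}\|\le C\ee^{-\sigma't}$ for all $N$ and $t\geq0$, with some $C$ and $\sigma'>\sigma$, if and only if $(\lambda-\A_N)^{-1}$ exists and is bounded uniformly in $N$ and $-\sigma\le\Re\lambda\le0$.
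\end{itemize}

\begin{lemma}\label{lem:conv}
{\rm(a)} If measurable parameters, uniformly bounded above and away from zero, converge almost everywhere, then the operators $\A^{-1}$ converge in norm. Each eigenvalue of the limit system is a limit of eigenvalues.

{\rm(b)} For continuous parameters and either model, each eigenvalue of $\A$ is a limit of eigenvalues of $\A_N$. A bound $\Ha_d(t)\le C\ee^{-\alpha t}\Ha_d(0)$ that is uniform in $N$ also holds for $\Ha$.
\end{lemma}
\begin{proof}
Let $\mathcal I$ be the inverse of $P\partial_x$ with the boundary conditions of \eqref{eq:pde}. It is compact on $L^2$, and $\A^{-1}=\mathcal IH$. If $Q_N$ is the orthogonal projection onto piecewise constants and $H^{(N)}$ equals $H_j$ on cell $j$, then $\A_N^{-1}Q_N=Q_N\mathcal IH^{(N)}Q_N$. In both cases the factors beside $\mathcal I$ are self-adjoint and converge strongly, so the products converge in norm. This gives the statements on eigenvalues. The last statement follows from the Trotter--Kato theorem \cite{ItoKappel}.
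\end{proof}

Apart from the boundary conditions, the equation $(\lambda-\A_N)z=r$ reads
\begin{equation}\label{eq:rec}
e_j-e_{j-1}=hPH_j(\lambda\hat e_j-r_j).
\end{equation}
A \emph{$\lambda$-solution} is a solution of \eqref{eq:rec} with $r=0$, with no boundary condition imposed. Let $\Sigma=\diag(I,-I)$. If $e$ solves \eqref{eq:rec} and $e^\sharp$ is a $\lambda$-solution, the discrete product rule gives
\begin{equation}\label{eq:green}
W_j-W_{j-1}=h\,r_j^\top\Sigma H_j\hat e^\sharp_j,\qquad W_j=f_j^\top v^\sharp_j-v_j^\top f^\sharp_j.
\end{equation}

On a given cell, choose a real invertible $U$ such that $U^\top H_{p,j}U=\diag(1/c_k)$ and $U^\top H_{q,j}^{-1}U=\diag(c_k)$. The \emph{speeds} $c_k>0$ are the square roots of the eigenvalues of $(H_{q,j}H_{p,j})^{-1}$. In the \emph{decoupled variables} $g=U^\top f$ and $w=U^{-1}v$, the $k$-th components of a $\lambda$-solution satisfy, for $\lambda h\neq\pm2c_k$,
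\begin{equation}\label{eq:cell}
(g\pm w)_j=\zeta_k^{\pm1}(g\pm w)_{j-1},\qquad\zeta_k=\frac{2c_k+\lambda h}{2c_k-\lambda h}.
\end{equation}

\begin{definition}
A model has \emph{exponent} $\gamma\geq0$ if $|e_j|^2\le C(l/j)^\gamma|e_l|^2$ for all $\ii\omega$-solutions and all $1\le j\le l\le N$, with $C$ independent of $N$ and $\omega\in\mathbb R$.
\end{definition}

\begin{lemma}\label{lem:exp}
For $\Theta\in\Pc(a,b)$ the nodal model has exponent $\min\{a,b\}$. If $b<\infty$, then also $|e_l|^2\le C(l/j)^b|e_j|^2$ for $1\le j\le l$. The constants depend only on $A$ and on upper and lower bounds of the parameters.
\end{lemma}
\begin{proof}
For $\lambda=\ii\omega$ we have $|\zeta_k|=1$. So the forms $e^*H_je=\sum_k(|g_k|^2+|w_k|^2)/c_k$ and $e^*PH_j^{-1}Pe=\sum_kc_k(|g_k|^2+|w_k|^2)$ each take the same value at both ends of cell $j$. Now iterate $H_j\le(1+1/j)^aH_{j+1}$, $H_j^{-1}\le(1+1/j)^bH_{j+1}^{-1}$ and $H_{j+1}\le(1+1/j)^bH_j$.
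\end{proof}

\begin{lemma}\label{lem:est}
Suppose that a model has exponent $\gamma$, and let $\sigma\geq0$. There are $C$ and $N_0$, with $N_0=1$ if $\sigma=0$, such that every solution of \eqref{eq:rec} with $N\geq N_0$ and $-\sigma\le\Re\lambda\le0$ satisfies
\begin{equation}\label{eq:est}
\max_j\,x_j^{\gamma/2}|\hat e_j|\le C(|e_N|+\|r\|).
\end{equation}
If $\gamma<1$, then also $\|\hat e\|\le C(|e_N|+\|r\|)$, and the model is uniformly exponentially stable.
\end{lemma}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\section{The optimal uniform decay rate}

We follow the impedance $Z$, defined by $f=-Zv$, from the damper towards $x=0$. It starts at $K$. If it stays finite down to $x=0$, then $\lambda$ is not an eigenvalue. For real symmetric $X$ and $Y$, define
\[
\D(X,Y)=\big\{Z=Z^\top\in\mathbb C^{n\times n}:\ |\xi^\top(2Z-X-Y)\xi|<\xi^*(Y-X)\xi\ \text{ for all }\xi\in\mathbb C^n\setminus\{0\}\big\}.
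\]
This set is open in the complex symmetric matrices, and it is empty unless $X<Y$. For $n=1$ it is the disc with diameter $(X,Y)$. For $s>0$, put $\D_j(s)=\D(sH_{p,j},\,s^{-1}H_{q,j}^{-1})$.

\begin{lemma}\label{lem:disc}
{\rm(a)} If $X'\le X$ and $Y\le Y'$, then $\D(X,Y)\subset\D(X',Y')$. If $X<K<Y$, then $K\in\D(X,Y)$.

{\rm(b)} Let $Z\in\D_j(s)$, $0\le\sigma h<s$ and $-\sigma\le\Re\lambda\le0$. Then \eqref{eq:cell} is invertible, and it maps the subspace $\{f=-Zv\}$ at node $j$ onto a subspace $\{f=-Z'v\}$ at node $j-1$, with $Z'\in\D_j(s-\sigma h)$.
\end{lemma}
\begin{proof}
(a) A real symmetric $E\geq0$ satisfies $|\xi^\top E\xi|\le\xi^*E\xi$. Apply this to $X-X'$ and $Y'-Y$ and use the triangle inequality. The second statement follows because $K\in\D(K-\varepsilon I,K+\varepsilon I)$.

(b) The definition of $\D$ is invariant under real congruences, so we use the decoupled variables. Since $\D_j(s)$ is not empty, $s<c_k$ for all $k$. With $t_k=\artanh(s/c_k)$ we have $X=\diag(\tanh t_k)$ and $Y=\diag(\coth t_k)$. By the Takagi factorization \cite[Section 4.4]{Horn}, a complex symmetric $S$ has norm $\max_{|\xi|=1}|\xi^\top S\xi|$. Hence a symmetric $Z$ lies in $\D_j(s)$ if and only if
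\[
|(Y-X)^{-1/2}(2Z-X-Y)w|<|(Y-X)^{1/2}w|\quad\text{for all }w\neq0.
\]
With $g=-Zw$, expanding the squares turns this into
\begin{equation}\label{eq:cone}
\sum_k\ee^{2t_k}|g_k+w_k|^2<\sum_k\ee^{-2t_k}|g_k-w_k|^2.
\end{equation}

Let $y_k=\sigma h/(2c_k)<1/2$ and $t_k'=\artanh((s-\sigma h)/c_k)>0$. The function $\artanh$ is convex on $[0,1)$ and vanishes at $0$, so $t_k\geq t_k'+2\artanh y_k$. Therefore
\[
1\geq|\zeta_k|\geq\frac{1-y_k}{1+y_k}=\ee^{-2\artanh y_k}\geq\ee^{t_k'-t_k}.
\]
Now pass from node $j$ to node $j-1$ and replace $t_k$ by $t_k'$. By \eqref{eq:cell}, the left side of \eqref{eq:cone} does not increase and the right side does not decrease. So \eqref{eq:cone}, with $t_k'$, holds for every nonzero vector of the image subspace. This excludes $w=0$. The image has dimension $n$, so it is a graph $\{f=-Z'v\}$. Finally, $W_{j-1}=W_j=0$ on these subspaces by \eqref{eq:green}, so $Z'$ is symmetric.
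\end{proof}

\begin{prop}\label{prop:strip}
Let $\mu_1,\dots,\mu_N>0$ satisfy $\mu_N=1$ and $\mu_1H_1\le\dots\le\mu_NH_N$. Suppose that $\sigma h\sum_j\mu_j^{-1}<s$, $Z\in\D_N(s)$ and $-\sigma\le\Re\lambda\le0$. Then the only $\lambda$-solution with $v_0=0$ and $f_N=-Zv_N$ is zero.
\end{prop}
\begin{proof}
Put $s_j=\mu_j(s-\sigma h\sum_{l>j}\mu_l^{-1})$, so that $s_N=s$ and $s_j>\sigma h$. For $j\geq2$ we have $s_{j-1}/\mu_{j-1}=(s_j-\sigma h)/\mu_j$, hence $s_{j-1}H_{j-1}\le(s_j-\sigma h)H_j$. Lemma \ref{lem:disc}(a) gives $\D_j(s_j-\sigma h)\subset\D_{j-1}(s_{j-1})$. Thus Lemma \ref{lem:disc}(b) applies to the cells $N,\dots,1$ in turn, and $f_0=-Z'v_0$ for some matrix $Z'$. Then $e_0=0$, and so $e=0$.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $0<\delta<1$ and $\Theta\in\Pc(1-\delta,\infty)$. For every $N$, all eigenvalues of the nodal model satisfy $\Re\lambda\le-\delta s_*$. For every $\alpha<2\delta s_*$ there is a constant $C$, independent of $N$, such that the nodal model and system \eqref{eq:pde} satisfy
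\[
\Ha_d(t)\le C\ee^{-\alpha t}\Ha_d(0),\qquad\Ha(t)\le C\ee^{-\alpha t}\Ha(0).
\]
\end{theorem}
\begin{proof}
Let $0<\sigma<\delta s_*$ and $-\sigma\le\Re\lambda\le0$. Choose $s$ with $\sigma/\delta<s<s_*$, and take $\mu_j=x_j^{1-\delta}$. Then $\mu_jH_j$ is nondecreasing, and $h\sum_j\mu_j^{-1}\le\int_0^1x^{\delta-1}\d x=1/\delta$. The set $\D_N(s)$ does not depend on $N$. By Lemma \ref{lem:disc}(a), there is $\varepsilon>0$ such that it contains $K+\Delta$ for every complex symmetric $\Delta$ with $\|\Delta\|<\varepsilon$. Proposition \ref{prop:strip} with $Z=K$, together with \eqref{eq:diss}, gives the statement on eigenvalues.

Next, let $e^\sharp$ be a $\lambda$-solution with $v^\sharp_0=0$, and put $y=f^\sharp_N+Kv^\sharp_N$. We claim that $\varepsilon|v^\sharp_N|\le3|y|$. If not, normalize $\xi=v^\sharp_N$ to length one and set
\[
\Delta=(y^\top\xi)\,\bar\xi\xi^*-y\xi^*-\bar\xi y^\top.
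\]
Then $\Delta$ is symmetric, $\|\Delta\|\le3|y|<\varepsilon$ and $f^\sharp_N=-(K+\Delta)v^\sharp_N$, which contradicts Proposition \ref{prop:strip}. Consequently $|e^\sharp_N|\le C|y|$, and $e^\sharp\mapsto y$ maps this $n$-dimensional space of solutions onto $\mathbb C^n$. Lemmas \ref{lem:exp} and \ref{lem:est} give $\|\hat e^\sharp\|\le C|y|$ for $N\geq N_0$.

Now let $(\lambda-\A_N)z=r$, and choose $e^\sharp$ with $y=\overline{v_N}$. In \eqref{eq:green} we have $W_0=0$ and $W_N=-|v_N|^2$, so
\[
|v_N|^2\le\|r\|\,\|\hat e^\sharp\|\le C\|r\|\,|v_N|.
\]
Hence $|e_N|\le C\|r\|$, and Lemma \ref{lem:est} gives $\|z\|\le C\|r\|$. The finitely many matrices $\A_N$ with $N<N_0$ have no eigenvalue in the closed strip, so their resolvents are bounded there too. We conclude by (GP) and Lemma \ref{lem:conv}(b).
\end{proof}

\subsection{Optimality of the rate.}

The extremal media have two layers, in which all $n$ waves must resonate at one frequency. The next lemma makes this possible.

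\begin{lemma}\label{lem:odd}
Given $A$ and one of two constant positive diagonal matrices $\Theta_q^\circ,\Theta_p^\circ$, the other can be chosen so that all the numbers $m_k=1/c_k$ are odd integers.
\end{lemma}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{theorem}\label{thm:opt}
Fix $n$, $A$, $K$, $\delta\in(0,1)$ and the matrix $\Theta(1)$. For every $\sigma>\delta s_*$ there are parameters in $C^\infty[0,1]$ with this value at $x=1$, satisfying \eqref{eq:mult} and $\Theta(x)\geq\Theta(1)$, for which $\A$ has an eigenvalue with $\Re\lambda>-\sigma$. The same is true of $\A_N$ for all large $N$. Thus the infimum of the energy decay rates over these parameters is exactly $2\delta s_*$, both for the system and, uniformly in $N$, for the nodal model.
\end{theorem}

The condition $\Theta(x)\geq\Theta(1)$ gives $\epsilon_0$ in \eqref{eq:aM} its largest possible value. So a lower bound on the parameters cannot improve the rate either.

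\begin{proof}
Let $0<a<1-\delta$ and $0<\varepsilon<1/2$. Define $\mu(x)=(\max\{x,\varepsilon\}/(1-\varepsilon))^a$ on $[0,1-\varepsilon]$, and $\mu=1$ on $[1-\varepsilon,1]$. The number $J=\int_0^{1-\varepsilon}\d x/\mu$ is at least $1/2$ and tends to $1/(1-a)$ as $\varepsilon\to0$. Fix $a$ close to $1-\delta$, and then $\varepsilon$ small, so that
\[
s_*/(J+\varepsilon)<\sigma\qquad\text{and}\qquad\big(J/(2\varepsilon)\big)^2\mu\geq1.
\]
Let $T$ be a large number. We first construct discontinuous parameters.

\emph{Case $s_*=s_p$.} Apply Lemma \ref{lem:odd} with $\Theta_p^\circ=\Theta_p(1)$, and put $\rho=J/(2\varepsilon)$. Let $\Theta_q=T^2\mu\Theta_q^\circ$ on $[0,1)$. Let $\Theta_p=\rho^2\mu\Theta_p^\circ$ on $[0,1-\varepsilon)$ and $\Theta_p=\Theta_p^\circ$ on $[1-\varepsilon,1)$. In the decoupled variables of $\Theta^\circ$, the $k$-th component of $e'=\lambda PHe$ on the first layer is
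\[
g'=\frac{\lambda m_k}{\rho^2\mu}\,w,\qquad w'=\frac{\lambda m_k}{T^2\mu}\,g.
\]
On the second layer the same equations hold with $\rho=\mu=1$. Solving from $w(0)=0$ gives
\[
\frac{g(1)}{w(1)}=T\,\frac{\coth\varphi+\rho\tanh2\varphi}{1+\rho\coth\varphi\,\tanh2\varphi},\qquad\varphi=\frac{\lambda m_k\varepsilon}T.
\]
Take $\lambda=\ii\pi T/(2\varepsilon)+\xi$. Since $m_k$ is odd, $\coth\varphi=\tanh(\xi m_k\varepsilon/T)$ and $\tanh2\varphi=\tanh(2\xi m_k\varepsilon/T)$. As $T\to\infty$, the quotient tends to $\xi m_k(J+\varepsilon)$, locally uniformly in $\xi\in\mathbb C$. In the original variables, $f(1)=M_T(\xi)v(1)$, where $M_T$ is holomorphic on any fixed disc for large $T$ and tends to $\xi(J+\varepsilon)H_p(1)$. Zeros of $\det(K+M_T(\xi))$ give eigenvalues. By Hurwitz's theorem, one zero tends to $-s_p/(J+\varepsilon)$.

\emph{Case $s_*=s_q$.} Exchange $p$ and $q$ in the definition of the parameters, and take $\rho=J/\varepsilon$. With the same $\lambda$ and $\varphi$, the solution with $w(0)=0$ now satisfies
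\[
\frac{w(1)}{g(1)}=T\,\frac{(1+\rho)\coth\varphi}{1+\rho\coth^2\varphi}\longrightarrow\xi m_k(J+\varepsilon).
\]
The limit of the characteristic equation is $\det(K^{-1}+\xi(J+\varepsilon)H_q(1))=0$, which has the root $-s_q/(J+\varepsilon)$.

In either case, fix $T$ so large that there is an eigenvalue with $\Re\lambda>-\sigma$ and that every parameter is at least its prescribed value at $1$. Extend the parameters by those values to $x\geq1$. All jumps are then downward, so each $x^{-a}\theta$ is nonincreasing. Replace $\log\theta(x)$ by $\int\log\theta(x\ee^{\eta t})\kappa(t)\,\d t$, where $\kappa$ is a smooth probability density supported in $(0,1)$. The new parameters are smooth, are constant near $0$, keep their values at $1$ and their lower bounds, and satisfy $x\theta'/\theta\le a<1-\delta$. For small $\eta>0$, Lemma \ref{lem:conv} gives the required eigenvalues of $\A$ and $\A_N$. The last statement now follows from Theorem \ref{thm:rate}.
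\end{proof}

\subsection{Example: Piezoelectric beam}

Both examples of \cite{Mora2025} have $\Theta_q$ proportional to $1-x/10$ and $\Theta_p$ proportional to its inverse, so Theorem \ref{thm:rate} applies with $\delta=8/9$. For the piezoelectric beam with all material constants and both gains equal to one, $A=\left[\begin{smallmatrix}1&0\\-1&1\end{smallmatrix}\right]$ and $s_*=\frac9{20}(3-\sqrt5)$. The bound rises from $\alpha_M\approx0.24$ to $2\delta s_*\approx0.61$. For the wave equation with unit constants and $K=1/2$, it rises from $\alpha_M\approx0.39$ to $80/81$.

\section{Physical parameters: sharp conditions.}

The discrete bound in \cite[Theorem 2]{Mora2025} assumes that $(1-\delta^d)\diag(\theta_j)\geq O$ for each parameter, where $\delta^d>0$. Here $O$ is symmetric and tridiagonal, with zero diagonal and $O_{j,j+1}=j(\theta_{j+1}-\theta_j)/2$. Test this inequality on the vectors with entries $(\pm1)^j$ at $m$ consecutive nodes near $x$ and zero elsewhere. Letting $N\to\infty$ and then $m\to\infty$ gives
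\[
|x\theta'(x)|\le(1-\delta^d)\theta(x).
\]
So that theorem covers only parameters in $\Pc(\beta,\beta)$ with $\beta<1$. In particular, the claim in \cite[Theorem 3]{Mora2025} that \eqref{eq:mult} implies the matrix inequality for large $N$ fails for $\theta=\ee^{-2x}$. The uniform stability it was meant to establish is true by Theorem \ref{thm:rate}.

We now find the exact range of two-sided conditions. From here on, $a$ and $b$ are finite and $n$, $A$, $K$ are arbitrary but fixed. Put
\[
\Gamma=\Gamma(a,b)=\frac{a+b}\pi\,\sin\frac{\pi b}{a+b}.
\]
Then $\Gamma(a,b)<\min\{a,b\}$ and $\Gamma(\beta,\beta)=2\beta/\pi$. Give $\Pc(a,b)$ and $\Pc_2(a,b)$ the topology in which the functions $\log\theta$ converge uniformly on $[0,1]$ and in $C^1$ on compact subsets of $(0,1]$. Both spaces are completely metrizable. A property is \emph{generic} if it holds on a dense $G_\delta$ set. We need two lemmas, which are proved in the Appendix.

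\begin{lemma}\label{lem:trap}
Let $\Theta\in\Pc(a,b)$ be constant on $[0,2x_*]$, where $0<x_*\le1/4$, and let $\varepsilon>0$. In each case below there are Lipschitz functions $u^q,u^p$, compactly supported in $(0,2x_*)$, with $|u|\le\varepsilon$ and $-b\le xu'\le a$, such that the parameters $\ee^{u^q}\Theta_q$, $\ee^{u^p}\Theta_p$ have the stated property.
\begin{itemize}
\item[\rm(a)] If $\min\{a,b\}\geq1$, the nodal model satisfies $\|(\ii\omega-\A_N)z\|<\varepsilon\|z\|$ for some $N$, real $\omega$ and $z$.
\item[\rm(b)] If $\Gamma(a,b)\geq1$, then $\|(\ii\omega-\A)z\|<\varepsilon\|z\|$ for some real $\omega$ and some $z$ in the domain of $\A$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:avg}
For $\Theta\in\Pc_2(a,b)$, the averaged model has exponent $\Gamma(a,b)$.
\end{lemma}

\begin{theorem}\label{thm:nodal}
If $\min\{a,b\}<1$, the nodal model is uniformly exponentially stable for every $\Theta\in\Pc(a,b)$. If $\min\{a,b\}\geq1$, it fails to be so for generic $\Theta\in\Pc(a,b)$, and also for generic $\Theta\in\Pc_2(a,b)$.
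\end{theorem}
\begin{proof}
The first statement follows from Lemmas \ref{lem:exp} and \ref{lem:est}. For the second, let $X_k$ be the set of $\Theta$ for which $\|z\|\le k\|(\ii\omega-\A_N)z\|$ for all $N$, $\omega$ and $z$. This condition is preserved under uniform limits of the $\log\theta$, so $X_k$ is closed. By (GP) and Baire's theorem, it suffices to show that $X_k$ has empty interior.

Given $\Theta$ and a small $x'>0$, choose a smooth $\varsigma>0$ that is constant near $0$, equals $x$ on $[x',1]$, and satisfies $0\le x\varsigma'/\varsigma\le1$. Then $\Theta\circ\varsigma$ lies in the same class and is constant near $0$. Apply Lemma \ref{lem:trap}(a) with $2x_*<x'$ and a small $\varepsilon<1/k$. Then smooth $u^q$ and $u^p$ by a narrow convolution in the variable $\log x$. This keeps the bounds on $xu'$ and the strict inequality. The result lies in the class but not in $X_k$. It equals $\Theta$ on $[x',1]$ and is uniformly close to $\Theta$. Every step also preserves $\Pc_2(a,b)$.
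\end{proof}

\begin{theorem}\label{thm:avg}
If $\Gamma(a,b)<1$, then for every $\Theta\in\Pc_2(a,b)$ the averaged model is uniformly exponentially stable and system \eqref{eq:pde} is exponentially stable. If $\Gamma(a,b)\geq1$, both properties fail for generic $\Theta\in\Pc_2(a,b)$.
\end{theorem}
\begin{proof}
The first statement follows from Lemmas \ref{lem:avg}, \ref{lem:est} and \ref{lem:conv}(b). For the second, let $X_k$ be the set where $\|\A^{-1}r\|\le k\|(\ii\omega\A^{-1}-I)r\|$ for all $\omega$ and $r$. Every exponentially stable system lies in some $X_k$, and the condition is preserved under uniform limits by Lemma \ref{lem:conv}(a). Repeat the previous proof with Lemma \ref{lem:trap}(b). By Lemma \ref{lem:conv}(b), the averaged model fails whenever the system does.
\end{proof}

In particular, let $1\le\beta<\pi/2$. For generic $\Theta\in\Pc_2(\beta,\beta)$ the system is exponentially stable, the averaged model conserves this property uniformly, and the nodal model does not.

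\begin{remark}
The parameters in these counterexamples have unbounded variation near $x=0$. This is unavoidable, since for parameters of bounded variation the proof of Lemma \ref{lem:exp} gives exponent $0$. For smooth parameters the obstruction is quantitative. By Lemma \ref{lem:trap}(a), no pair $(C,\alpha)$ serves the nodal models of all smooth members of $\Pc_2(1,1)$ in any uniform neighbourhood of a constant $\Theta$. For $n\geq2$ and $\Gamma(a,b)<1\le\min\{a,b\}$, we have not decided whether the system is exponentially stable outside $\Pc_2(a,b)$.
\end{remark}

\section{Application to linear quadratic control}

Add a term $B(x)\mathbf u(t)$ to the right side of \eqref{eq:pde}, where $B\in L^2(0,1;\mathbb R^{2n\times l})$. As in \cite{Mora2025}, the model becomes $\dot z=\A_Nz+B_N\mathbf u$, where the $j$-th block of $B_N$ is $H_j^{-1}$ times the mean of $B$ on cell $j$. Then $B_N^*z=\int_0^1B^\top z\,\d x$. Let $\Pi_N$ be the Riccati solution for the cost $\int_0^\infty(q\Ha_d+|\mathbf u|^2)\,\d t$, with $q>0$.

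\begin{prop}
Let $\Theta\in\Pc(a,b)$, and suppose that the nodal model is not uniformly exponentially stable. Then, for every $B$, no bounded sequence of gains $F_N$ makes $\A_N-B_NF_N$ uniformly exponentially stable. Moreover, $\sup_N\|\Pi_N\|=\infty$.
\end{prop}
\begin{proof}
By (GP), there is a sequence of triples $(N,\omega,z)$ with $\|z\|=1$ and $r=(\ii\omega-\A_N)z\to0$. By \eqref{eq:diss}, $e_N\to0$. By Lemma \ref{lem:exp} and \eqref{eq:est}, $z\to0$ uniformly on compact subsets of $(0,1]$. Hence $z\to0$ weakly in $L^2$, and $B_N^*\Sigma z\to0$. Summation by parts shows that $\Sigma\A_N$ is self-adjoint. Therefore
\[
\big(\ii\omega-(\A_N-B_NF_N)^*\big)\Sigma z=\Sigma r+F_N^*B_N^*\Sigma z\longrightarrow0,
\]
which excludes uniform exponential stability. If the $\Pi_N$ were bounded, the optimal gains $B_N^*\Pi_N$ would be bounded, and the optimal trajectories would satisfy $\int_0^\infty\|z(t)\|^2\d t\le C\|z(0)\|^2$. Datko's theorem \cite{Datko}, applied to the direct sum of the closed loops, would then give uniform exponential stability.
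\end{proof}

Thus, for $1\le\beta<\pi/2$ and generic $\Theta\in\Pc_2(\beta,\beta)$, the system has a bounded Riccati operator, but the Riccati solutions of the nodal model cannot converge to it strongly.

\section*{Appendix}

Here we prove the lemmas left open above.

\subsection*{Proof of Lemma \ref{lem:est}.}

For $\lambda=\ii\omega$, equation \eqref{eq:rec} is
\[
\big(I+\tfrac{\ii\omega h}2PH_j\big)e_{j-1}=\big(I-\tfrac{\ii\omega h}2PH_j\big)e_j+hPH_jr_j.
\]
The matrix $PH_j$ is self-adjoint for the inner product defined by $H_j$. So the matrix on the left has a uniformly bounded inverse, and $|e_{j-1}|\le C(|e_j|+h|r_j|)$. Variation of constants and the definition of the exponent give
\[
x_j^{\gamma/2}|\hat e_j|\le C\Big(|e_N|+h\sum_{l\geq j}x_l^{\gamma/2}|r_l|\Big),\qquad1\le j\le N.
\]
For general $\lambda$, apply this with $r_l-(\Re\lambda)\hat e_l$ in place of $r_l$. Once $C\sigma h\le1/2$, the discrete Gronwall inequality gives \eqref{eq:est}.

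If $\gamma<1$, then $h\sum_jx_j^{-\gamma}\le1/(1-\gamma)$, which gives the bound on $\|\hat e\|$. If in addition $(\ii\omega-\A_N)z=r$, then $|e_N|^2\le C\|r\|\|z\|$ by \eqref{eq:diss}. Hence $\|z\|\le C\|r\|$, and (GP) applies with $\sigma=0$.\qed

\subsection*{Proof of Lemma \ref{lem:odd}.}

Let $D=\diag(d_i)$ be the matrix to be chosen. The squared speeds are the eigenvalues of $DG$, where $G>0$ is $A\Theta_p^\circ A^\top$ or $A^\top\Theta_q^\circ A$. Their elementary symmetric functions are $E_k=\sum_{|S|=k}\det G_{S,S}\prod_{i\in S}d_i$, and all the minors are positive. At $d_i=t^{-i}$ with $t\to\infty$, the term $S=\{1,\dots,k\}$ dominates. So the matrix $(\partial\log E_k/\partial\log d_i)$ tends to a triangular matrix of ones. By the inverse function theorem, the attainable tuples $(1/c_k)$ contain an open set. This set contains a tuple $(m_k/m)$ with all $m_k$ odd. Replace the corresponding $D$ by $D/m^2$.\qed

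\subsection*{Proof of Lemma \ref{lem:trap}.}

We may assume $\varepsilon\le1$. On $[0,2x_*]$ we use the decoupled variables of the constant parameters. They still decouple the equations after the perturbation. We take a solution with only one nonzero component $(g,w)$ there, of unperturbed speed $c$, and with $w=0$ at $x=0$. We continue it to $[0,1]$. Let $\chi$ be a smooth function with $\chi=1$ on $[0,1/2]$ and $\chi(1)=0$.

(a) Fix an integer $m\geq1/\varepsilon$, let $N$ be large, and put $M=\lfloor Nx_*/2\rfloor$. Set
\[
u(x_{2i-1})=\log\frac{2i}{2i-1}\quad\text{for }m<i\le M,
\]
and $u=0$ at all other nodes. Let $u=0$ on the first cell, and interpolate linearly in $\log x$ on the others. Then $|u|\le\varepsilon$ and $|xu'|\le1$. Take $u^q=u$, $u^p=-u$ and $\omega=2c/h$. For $j\le2M$, equation \eqref{eq:rec} with $r=0$ becomes
\[
g_j=\ii\ee^{u(x_j)}w_{j-1},\qquad w_j=\ii\ee^{-u(x_j)}g_{j-1}.
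\]
Thus $g$ vanishes at odd nodes, $w$ vanishes at even nodes, and $|g_{2i-2}|=\frac{2i}{2i-1}|g_{2i}|$ for $m<i\le M$. Normalize $|g_{2M}|=1$. Since $(2i)^2\geq(2i-1)(2i+1)$, we obtain
\[
4|\hat g_{2i}|^2=|g_{2i}|^2\geq\frac{2M+1}{2i+1},\qquad m\le i\le M.
\]

The nodal values $\chi(x_j)e_j$ satisfy both boundary conditions. By the last inequality, the corresponding state has $\|z\|\to\infty$ as $N\to\infty$. Its residual $r=(\ii\omega-\A_N)z$ is
\[
r_j=\frac{\chi(x_j)-\chi(x_{j-1})}h\Big(\frac{\ii\omega h}4(e_j-e_{j-1})-H_j^{-1}P\hat e_j\Big).
\]
This is bounded uniformly in $j$ and $N$, because $\omega h=2c$ and, by Lemma \ref{lem:exp}, $|e_j|\le C$ for $j\geq2M$. Taking $N$ large proves (a).

(b) Put $L=(u^q-u^p)/2$ and $\tilde c=c\,\ee^{(u^q+u^p)/2}$. Write $g=\ee^{L/2}R\cos(y/2)$ and $w=\ii\ee^{-L/2}R\sin(y/2)$, with $y(0)=0$. The equation $e'=\ii\omega PHe$ becomes
\begin{equation}\label{eq:prufer}
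y'=2\omega/\tilde c+L'\sin y,\qquad(\log R^2)'=-L'\cos y.
\end{equation}
Define
\begin{equation}\label{eq:V}
p_0=\cos\frac{\pi b}{a+b},\qquad V(y)=\begin{cases}a,&\cos y>p_0,\\-b,&\cos y\le p_0.\end{cases}
\end{equation}
Over a period, $V$ has mean $0$ and $V(y)\cos y$ has mean $\Gamma$.

Let $m$ be large and $\omega>m/x_*$. Set $u^q=u^p=0$ on $[0,m/\omega]$. On $[m/\omega,x_*]$, solve \eqref{eq:prufer} together with
\[
x(u^q)'=V(y),\qquad x(u^p)'=V(y+\pi).
\]
As long as $|u^q|,|u^p|\le1$, the derivative $y'$ is positive and comparable to $\omega$, because $L'=O(\omega/m)$. So the switching points are isolated and the solution is piecewise smooth. Let $F$ be a bounded, piecewise continuous, $2\pi$-periodic function with mean zero, and let $G'=F$. Then
\[
\frac{\d}{\d x}\,\frac{\tilde c\,G(y)}{2\omega x}=\frac{F(y)}x+O\Big(\frac1{\omega x^2}\Big).
\]
Hence the integral of $F(y)/x$ over any subinterval is $O(1/m)$, uniformly in $\omega$. Taking $F=V$ and $F=V(\cdot+\pi)$ gives $u^q,u^p=O(1/m)$, so the solution continues to $x_*$. Taking $F(y)=\frac12(V(y)-V(y+\pi))\cos y-\Gamma$ and normalizing $R(x_*)=1$ gives
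\[
\log R^2(x)=\Gamma\log(x_*/x)+O(1/m),\qquad m/\omega\le x\le x_*.
\]

Bring $u^q$ and $u^p$ back to zero on $[x_*,3x_*/2]$, linearly in $\log x$. For a fixed large $m$, all the constraints hold. Since $(e^*He)'=e^*H'e\le(b/x)e^*He$, the solution is bounded on $[x_*,1]$ uniformly in $\omega$. So $z=\chi e$ lies in the domain of $\A$, and $(\ii\omega-\A)z=-\chi'H^{-1}Pe$ stays bounded. As $\Gamma\geq1$, we have $\|z\|\to\infty$ when $\omega\to\infty$.\qed

\subsection*{Proof of Lemma \ref{lem:avg}.}

\emph{Step 1: an inequality for chords.} With $p_0$ and $V$ as in \eqref{eq:V}, let
\[
\Phi_0(t)=\max\{at,-bt\},\qquad\Phi(p)=\tfrac12\big(\Phi_0(p-p_0)+\Phi_0(-p-p_0)\big).
\]
The function $\Phi$ is even, convex and Lipschitz, and it is strictly increasing on $[|p_0|,1]$. Since $\Phi_0(\cos y-p_0)=V(y)(\cos y-p_0)$, the mean of $\Phi(\cos y)$ is $\Gamma$. Let $G$ be a periodic primitive of $\Phi(\cos y)-\Gamma$. We claim that, for $0<|\phi|<\pi$,
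\begin{equation}\label{eq:chord}
\Lambda(y,\phi):=\int_0^1\Phi\big((1-t)\cos y+t\cos(y+\phi)\big)\,\d t\le\int_0^1\Phi(\cos(y+t\phi))\,\d t=\Gamma+\frac{G(y+\phi)-G(y)}\phi.
\end{equation}

If the cosine has no zero strictly between $y$ and $y+\phi$, this follows from the concavity of $|\cos|$ there. Otherwise, its zero splits the interval into parts of lengths $t_1\geq t_2>0$, with $t_1+t_2<\pi$. Put $\bar\Phi(s)=\int_0^1\Phi(ts)\,\d t$, so that $\bar\Phi(\sin t_1)\geq\bar\Phi(\sin t_2)$. The left side of \eqref{eq:chord} is the mean of these two numbers with weights in the ratio $\sin t_1:\sin t_2$. By concavity on each part, the right side is at least their mean with weights in the ratio $t_1:t_2$. Since $t_1/t_2\geq\sin t_1/\sin t_2$, the claim follows.

Moreover, $\Lambda(y,\pi)\le\bar\Phi(1)<\int_0^1\Phi(\sin\frac{\pi t}2)\,\d t=\Gamma$. So $\Lambda\le\Gamma$ for all $y$ when $\phi$ lies in a small interval around $\pi$. Let $0\le\chi\le1$ be smooth, zero near $\pi$, and one outside that interval. Put $\rho(\phi)=\chi(\phi)/\phi$ on $(0,\pi]$ and $\rho(\phi)=\chi(\phi)/(\phi-2\pi)$ on $[\pi,2\pi)$. A convex combination of the two bounds gives
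\begin{equation}\label{eq:cob}
\Lambda(y,\phi)\le\Gamma+\rho(\phi)\big(G(y+\phi)-G(y)\big),\qquad0<\phi<2\pi.
\end{equation}

\emph{Step 2: Pr\"ufer variables.} The decoupled variables of $\Theta(0)$ decouple all cells, so we consider one component $(g,w)$, with speed $c$ at $x=0$. The case $\omega=0$ is trivial. By conjugation and linearity we may assume that $\omega>0$, $g$ is real and $w$ is imaginary. All constants below are independent of $N$ and $\omega$.

Let $u_j^q,u_j^p,L_j$ be the means of $u^q$, $u^p$ and $L=(u^q-u^p)/2$ on cell $j$. If $\psi_j$ is the hat function at $x_j$, then
\[
d_j:=L_{j+1}-L_j=\int_0^1\psi_jL'\,\d x=O(1/j),
\]
and the increments of $u^q_j$ and $u^p_j$ are also $O(1/j)$. Put $\tau_j=\frac{\omega h}{2c}\ee^{-(u_j^q+u_j^p)/2}$ and $\phi_j=4\arctan\tau_j$. Write $\ee^{-L_j/2}g_j+\ee^{L_j/2}w_j=R_j\ee^{\ii y_j/2}$. By \eqref{eq:cell},
\[
R_{j+1}\ee^{\ii y_{j+1}/2}=\ee^{\ii\phi_{j+1}/2}R_j\Big(\ee^{-d_j/2}\cos\frac{y_j}2+\ii\ee^{d_j/2}\sin\frac{y_j}2\Big).
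\]
Therefore
\begin{equation}\label{eq:dprufer}
\log\frac{R_j^2}{R_{j+1}^2}=d_j\cos y_j+O(j^{-2}),\qquad y_{j+1}=y_j+\phi_{j+1}+O(1/j)\pmod{2\pi}.
\end{equation}

Let $\nu=\max\{\omega h,1/(\omega h)\}$. The transfer matrix of each cell and its inverse are $\pm I+O(1/\nu)$. So their products over at most $\nu+2$ cells are bounded. It therefore suffices to bound $R_k/R_l$ for $\nu+1\le k<l\le N$.

\emph{Step 3: summation.} Let $p=\sum_j\psi_j\cos y_j$. The bounds on $x(u^q)'$ and $x(u^p)'$ give
\[
L'p=\tfrac12(u^q)'(p-p_0)+\tfrac12(u^p)'(-p-p_0)+\tfrac12p_0(u^q+u^p)'\le\frac{\Phi(p)}x+\tfrac12p_0(u^q+u^p)'.
\]
The functions $u^q$ and $u^p$ are bounded. Using \eqref{eq:dprufer} and then \eqref{eq:cob}, we obtain
\begin{align*}
\log\frac{R_k^2}{R_l^2}&=\int_{x_k}^{x_l}L'p\,\d x+O(1)\le\sum_{j=k}^{l-1}\frac{\Lambda(y_j,\phi_{j+1})}j+O(1)\\
&\le\Gamma\log\frac lk+\sum_{j=k}^{l-1}\frac{\rho(\phi_{j+1})}j\big(G(y_{j+1})-G(y_j)+O(1/j)\big)+O(1).
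\end{align*}
The function $\tilde\rho(\tau)=\rho(4\arctan\tau)$ satisfies $|\tilde\rho|+|\tau\tilde\rho'|\le C(\tau+1/\tau)$. Hence $\rho(\phi_j)=O(\nu)$ and $\rho(\phi_{j+1})-\rho(\phi_j)=O(\nu/j)$. Summation by parts bounds the last sum by $O(\nu/k)=O(1)$. Thus $R_k^2\le C(l/k)^\Gamma R_l^2$.\qed

\end{document}
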